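# The Exact Boundary for Detecting a Path of Correlations in Expanders and Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian sequence is hidden along an unknown self-avoiding path in a network whose other nodes carry white noise. We find the exact minimax detection boundary on every locally tree-like regular expander and on sparse Erdős–Rényi graphs. Suppose the network has $n$ nodes and branching number $b$, and the path has $n^\alpha$ nodes with $0<\alpha<1/2$. Detection becomes possible when the Rényi divergence rate of order $1/(1-\alpha)$ between the sequence and white noise crosses $\log b$. For autoregressive correlations, and for a shift in mean, the boundary is explicit and is attained in nearly linear time.

## 1 Introduction

An intruder who relays traffic through a chain of computers need not make any one of them look unusual. The chain is betrayed by the dependence between measurements at consecutive machines. Arias-Castro, Lugosi and Verzelen [4] modeled this by hiding an autoregressive sequence with coefficient $\psi$ along an unknown path in a graph of white noise. This is the detection-of-correlations counterpart of the detection-of-means problem of [3], in which the observations along the path have mean $\mu$.

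In both problems one would like to know the exact signal strength at which detection becomes possible. For means it is known on trees when the path starts at the root [3, 5]. There one compares a Kullback–Leibler divergence with the logarithm of the branching number. Bounds on lattices appear in [3, 5, 8]. For correlations, it is shown in [4] that on lattices of dimension at least three, detection is impossible for $|\psi|<C_1$ and possible for $|\psi|>C_2$, and it is conjectured that $C_1=C_2$. The general lower bound of [4] requires $|\psi|<1/9$, and no efficient way of computing its test is given. Related models include a random walker observed in fresh noise at each step [1], and a path added to the edges of a random graph [16].

We determine the exact boundary for both problems on sparse expanding networks, including random regular graphs, Ramanujan graphs of growing girth and Erdős–Rényi graphs. Let $b$ be the branching number and let the path have $n^{\alpha+o(1)}\gg\log n$ nodes, with $\alpha<1/2$. The minimax risk passes from $1$ to $0$ when
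$$D_{1/(1-\alpha)}\quad\text{crosses}\quad\log b,$$
where $D_p$ is the Rényi divergence rate of order $p$. For means this gives $\mu_c=\sqrt{2(1-\alpha)\log b}$. For correlations on a cubic network, the critical $|\psi|$ decreases from $\sqrt3/2$ to $1/3$ as $\alpha$ goes from $0$ to $1/2$, and then drops to $0$.

The Kullback–Leibler criterion from trees is thus correct only for $\alpha=0$. A longer path contains short stretches that are unusually conspicuous, and the optimal test looks for one of them. Our results prove the analogue of the conjecture $C_1=C_2$ on these networks and give the common value. We do not settle the conjecture on the lattice.

Section 2 gives a lower bound and a test for arbitrary graphs. Section 3 shows that they match on expanders and random graphs. Section 4 contains the proofs.

## 2 Setting and general results

### 2.1 Formulation of the problem

Let $\mathcal G$ be a known graph with $n$ nodes. A *path* is a sequence $S=(S_1,\dots,S_k)$ of distinct nodes in which consecutive nodes are adjacent. Its length is $|S|=k$. We observe a variable $X_v$ at each node.

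Under $\mathbb P_0$ the observations are independent and standard normal. Under $\mathbb P_S$, the vector $(X_{S_1},\dots,X_{S_k})$ is replaced by an independent copy of $(Y_1,\dots,Y_k)$. The sequence $Y$ does not depend on $n$ and is of one of two kinds.

* **(C)** $Y$ is centered, stationary and Gaussian, with exponentially decaying covariances $\gamma(j)$. Its spectral density $f(\omega)=\sum_j\gamma(j)e^{ij\omega}$ is strictly positive and not identically $1$. The *autoregressive model* of [4] is $\gamma(j)=\psi^{|j|}$ with $0<|\psi|<1$.
* **(M)** The $Y_j$ are independent $\mathcal N(\mu,1)$ variables with $\mu\neq0$.

For a nonempty class $\mathcal C$ of paths of length $k$, the risk of a test $\varphi$ is
$$\mathbb P_0(\varphi=1)+\max_{S\in\mathcal C}\mathbb P_S(\varphi=0).$$
Its infimum over all tests is $R^*_{\mathcal C}$. Limits are taken as $n\to\infty$.

Write $L_S=d\mathbb P_S/d\mathbb P_0$. For a prior $\nu$ on $\mathcal C$, write $L_\nu=\sum_S\nu(S)L_S$. Then
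$$R^*_{\mathcal C}\ \ge\ \mathbb E_0\min(1,L_\nu)=1-\tfrac12\mathbb E_0|L_\nu-1|. \tag{1}$$

For $p>1$, the Rényi divergence of order $p$ of $\mathcal N(0,x)$ from $\mathcal N(0,1)$ is
$$d_p(x)=-\frac12\log x-\frac{1}{2(p-1)}\log\big(p-(p-1)x\big),$$
with $d_p(x)=\infty$ when $(p-1)x\ge p$. Put $d_1(x)=\frac12(x-1-\log x)$. The *Rényi divergence rate* of $Y$ is
$$D_p=\frac1{2\pi}\int_{-\pi}^{\pi}d_p(f(\omega))\,d\omega\quad\text{in (C)},\qquad D_p=\frac{p\mu^2}{2}\quad\text{in (M)}. \tag{2}$$
As a function of $p\geq1$ it is nondecreasing, left-continuous, continuous at $1$, and strictly increasing where finite (Section 4.1). Given $b>1$, define
$$p_*=\max\big\{p\in[1,2]:(p-1)(D_p-\log b)\le0\big\},\qquad \alpha_*=1-\frac1{p_*}\in\Big[0,\frac12\Big]. \tag{3}$$
We will see that $n^{\alpha_*}$ is the critical path length.

### 2.2 A general lower bound

In the autoregressive model with $|\psi|>1/3$, the second moment of $L_\nu$ is infinite for every prior on sufficiently long paths. We therefore bound a moment of lower order. Draw $S$ and $T$ independently from $\nu$, and let
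$$\mathcal I=\{i:S_i\in T\}$$
be the set of times at which $S$ lies on $T$.

**Theorem 1.** *For any graph, any prior $\nu$ on paths of length $k$, and any $p\in(1,2]$ with $D_p<\infty$,*
$$\mathbb E_0L_\nu^{\,p}\ \le\ \sum_{I\subset\{1,\dots,k\}}\Big(e^{D_p|I|}\;\mathbb P(\mathcal I=I)\Big)^{p-1}. \tag{4}$$
*For fixed $p$, if the right side tends to $1$ then $R^*_{\mathcal C}\to1$. If it stays bounded then $R^*_{\mathcal C}$ stays bounded away from $0$.*

The proof combines conditioning on the planted path, as in [6], with fractional moments, as in [9]. Both devices come from the study of polymers in random environments.

### 2.3 A general upper bound

Put $\ell_n=\lfloor\log^2n\rfloor$, and suppose that the paths $W$ of $\mathcal G$ satisfy
$$\sum_{|W|\le\ell_n}b^{-|W|}\ \le\ n\log^3n. \tag{5}$$
This holds for every graph of maximum degree at most $b+1$ with $b\geq2$, since such a graph has at most $nb^\ell$ paths of length $\ell$. By Markov's inequality it also holds with probability tending to one for the Erdős–Rényi graph $G(n,b/n)$.

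Give each path the score $Z(W)=L_W\,b^{-|W|}$. Reject the null hypothesis when
$$\max_{|W|\le\ell_n}Z(W)\ \ge\ t_n:=(n\log^4n)^{1/p_*}. \tag{6}$$
This test does not use $k$.

**Theorem 2.** *Assume (5), and let $\mathcal C$ be any class of paths of length $k$. The risk of the test (6) tends to $0$ in each of the following cases:*

*(a) $D_1>\log b+\limsup\,(\log n)/k$;*

*(b) $\alpha_*<1/2$ and $\liminf\,(\log k)/\log n>\alpha_*$.*

*If $\liminf\,(\log k)/\log n>1/2$, a test based on empirical moments has risk tending to $0$.*

*In the autoregressive model and in (M), these conclusions are attained with $O(\Delta n\log^4n)$ arithmetic operations, where $\Delta$ is the maximum degree.*

The score is of the kind used in sequential decoding [11]. The exponent $p_*-1$ is the Cramér–Lundberg exponent, which governs maximal segmental sums along a line [14].

*Remark 1.* The autoregressive coefficient need not be known. Suppose it lies in a compact set on which (a) or (b) holds at every point. Then combining finitely many tests (6) gives a risk that tends to $0$ uniformly over that set. This is proved at the end of Section 4.3.

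## 3 Special case: expanders and random graphs

Fix an integer $b\ge2$. A sequence of connected $(b+1)$-regular graphs is a sequence of *tree-like expanders* if:

* the adjacency eigenvalues other than $\pm(b+1)$ are bounded in modulus by a constant smaller than $b+1$;
* for every fixed $g$, the number of cycles of length at most $g$ is $o(n)$.

No rate is required in the second condition. Examples are the Ramanujan graphs of [15] and, with probability tending to one, uniformly random regular graphs [12].

To apply Theorem 1 we need self-avoiding paths that are far longer than the diameter, yet have nearly the entropy of a walk on a tree. For $\theta\in(0,1]$ and $z>1$, put
$$\Xi(\nu)=\sum_{I\ne\emptyset}\big(z^{|I|}\,\mathbb P(\mathcal I=I)\big)^\theta .$$

**Proposition 1.** *Consider tree-like expanders, and fix $\theta\in(0,1]$, $z\in(1,b)$ and $\zeta>0$. There are a constant $C$ and a set $\mathcal V_0$ of $n-o(n)$ nodes such that the following holds for all large $n$ and all $k\le\sqrt n$.*

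*For each $v\in\mathcal V_0$ there is a prior $\nu_v$ on paths of length $k$ starting at $v$. These priors and their average $\bar\nu$ satisfy*
$$\Xi(\nu_v)\le Ce^{x},\qquad \Xi(\bar\nu)\le e^x-1,\qquad\text{where } x=n^{\zeta}\,k^{1+\theta}n^{-\theta}. \tag{7}$$
*If the girth tends to infinity, $\mathcal V_0$ contains every node.*

### 3.1 Known starting point

**Theorem 3.** *Consider tree-like expanders. Let $\mathcal C$ consist of all paths of length $k$ starting at a given node $v$, where $k\to\infty$ and $(\log k)/\log n\to\alpha$.*

* *If $\alpha>\alpha_*$ or $D_1>\log b$, then $R^*_{\mathcal C}\to0$.*
* *If $\alpha<\alpha_*$, there is $c>0$ such that $R^*_{\mathcal C}\ge c$ for all but $o(n)$ choices of $v$. If the girth tends to infinity, this holds for every $v$ once $n$ is large.*

Suppose first that $\alpha<\alpha_*$. Choose $p$ with $1/(1-\alpha)<p<p_*$, and put $\theta=p-1$ and $z=e^{D_p}$. Then $1<z<b$ and $\alpha(1+\theta)<\theta$. Hence $x\to0$ in (7) when $\zeta$ is small, and the right side of (4) is bounded for $\nu=\nu_v$.

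The case $\alpha>\alpha_*$ is covered by Theorem 2. If $D_1>\log b$, reject when $\max_{S\in\mathcal C}Z(S)\ge k$. Since $|\mathcal C|\le b^k$, this test has level at most $1/k$. Its power tends to one because $k^{-1}\log L_S\to D_1$ in $\mathbb P_S$-probability (Lemma 1 below).

### 3.2 Unknown starting point

The following is our main result.

**Theorem 4.** *Consider either tree-like expanders of degree $b+1$, or $G(n,b/n)$ with a real number $b>1$. In the second case the limits below hold in probability. Let $\mathcal C$ consist of all paths of length $k$.*

*(i) Suppose that $k/\log n\to\infty$ and $(\log k)/\log n\to\alpha$. Then*
$$R^*_{\mathcal C}\to1\ \text{ if }\alpha<\alpha_*,\qquad R^*_{\mathcal C}\to0\ \text{ if }\alpha>\alpha_*\text{ or }D_1>\log b .$$

*(ii) Suppose that $(\log n)/k\to\beta\in(0,\infty)$. Then*
$$R^*_{\mathcal C}\to1\ \text{ if }D_1<\log b+\beta,\qquad R^*_{\mathcal C}\to0\ \text{ if }D_1>\log b+\beta .$$

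The upper bounds follow from Theorem 2. We derive the lower bounds for expanders here, and treat $G(n,b/n)$ in Section 4.5.

For (i), choose $p,\theta,z,\zeta$ as in Section 3.1. Then (4) and (7) give $\mathbb E_0L_{\bar\nu}^p\le e^x\to1$.

For (ii), choose $p\in(1,2]$, $z\in(1,b)$ and $\beta'\in(0,\beta)$ with $D_p\le\log z+\beta'$, and put $\theta=p-1$. For some $\zeta_0>0$ and all large $n$ we have $e^{\beta'k}\le n^{1-\zeta_0}$. Therefore
$$\mathbb E_0L_{\bar\nu}^p\le1+n^{\theta(1-\zeta_0)}(e^x-1).$$
Since $k=O(\log n)$, this tends to $1$ when $\zeta<\theta\zeta_0$.

Theorem 2 holds on every graph of maximum degree $b+1$. Tree-like expanders therefore have the highest detection boundary among all such graphs.

### 3.3 Explicit thresholds

In the autoregressive model, $f(\omega)=(1-\psi^2)/|1-\psi e^{i\omega}|^2$. For $A\ge2|B|$, the average of $\log(A-2B\cos\omega)$ over a period is $\log\frac12\big(A+\sqrt{A^2-4B^2}\big)$. It follows that $D_1=-\frac12\log(1-\psi^2)$. For $p>1$, with $s=2p-1$, it follows that
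$$D_p(\psi)=-\frac12\log(1-\psi^2)-\frac1{2(p-1)}\log\frac{1+s\psi^2+\sqrt{(1-\psi^2)(1-s^2\psi^2)}}2 \tag{8}$$
when $s|\psi|\le1$, and that $D_p(\psi)=\infty$ otherwise.

Where finite, $D_p(\psi)$ is strictly increasing in $|\psi|$. Indeed, $f$ is a Poisson kernel, decreasing $|\psi|$ convolves it with another Poisson kernel, and $d_p$ is strictly convex. Theorem 4 now takes the following form.

**Corollary 1.** *On the networks of Theorem 4, suppose that $(\log k)/\log n\to\alpha\ne1/2$ and $(\log n)/k\to\beta\in[0,\infty)$. In the autoregressive model, $R^*_{\mathcal C}\to1$ if $|\psi|<\psi_c$ and $R^*_{\mathcal C}\to0$ if $|\psi|>\psi_c$, where $\psi_c$ is as follows.*

| Regime | $\psi_c$ |
|---|---|
| $\alpha=0$ | $\sqrt{1-b^{-2}e^{-2\beta}}$ |
| $0<\alpha<\frac12$ and $(1+\alpha)^{1+1/\alpha}>4\alpha b^2$ | the positive root of $D_{1/(1-\alpha)}(\psi)=\log b$ |
| $0<\alpha<\frac12$ and $(1+\alpha)^{1+1/\alpha}\le4\alpha b^2$ | $(1-\alpha)/(1+\alpha)$ |
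| $\alpha>\frac12$ | $0$ |

*In (M), the threshold for $|\mu|$ is $\sqrt{2(1-\alpha)(\log b+\beta)}$ when $\alpha<1/2$, and $0$ when $\alpha>1/2$.*

The condition separating the two middle rows comes from evaluating (8) at $\psi=1/s=(1-\alpha)/(1+\alpha)$. For cubic graphs the change occurs at $\alpha\approx0.185$. The third row can be written $\alpha\max f=1$, which is the boundary for a sparse Gaussian scale mixture with variance $\max f$ [7]. On expanders with a known starting point, Theorem 3 gives the same table with $\beta=0$.

*Remark 2.* For $p=2$, Theorem 1 gives
$$R^*_{\mathcal C}\ge1-\tfrac12\big(\mathbb E\,e^{D_2|S\cap T|}-1\big)^{1/2}.$$
This has the form of [4, Theorem 1], and is valid for $|\psi|\le1/3$. It is suggested in [4, Remark 1] that the restriction on $\psi$ is an artifact of the proof. In fact $1/3$ is the exact limit for such a bound, whatever finite constant $c>0$ is put in place of $D_2$.

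To see this, let $|\psi|>1/3$ and take tree-like expanders with $b>e^c$. Then $\alpha_*<1/2$, so we may choose $\alpha\in(\alpha_*,1/2)$. Proposition 1 with $\theta=1$ gives a prior with $\mathbb E\,e^{c|S\cap T|}\to1$, although $R^*_{\mathcal C}\to0$.

### 3.4 Locating the path

The Kullback–Leibler rate still governs estimation. For $\alpha\in(0,1/2)$ there is therefore a range of signals in which the path can be detected but no positive fraction of it can be found.

**Proposition 2.** *Consider tree-like expanders and all paths of length $k$, where $\log n\ll k\le\sqrt n$.*

* *If $D_1<\log b$, every estimator $\hat S$ with at most $k$ nodes satisfies $\min_S\mathbb E_S|\hat S\cap S|=o(k)$.*
* *If $D_1>\log b$, there is $\delta>0$ such that the maximum likelihood path satisfies $\min_S\mathbb P_S(|\hat S\cap S|\ge\delta k)\to1$.*

## 4 Proofs

Constants denoted by $C$ do not depend on $n$ or $k$, and may change from line to line.

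### 4.1 Preliminaries

For finite $J\subset\mathbb Z$, let $K_J$ be the density of $(Y_j)_{j\in J}$ with respect to white noise. Write $K_\ell=K_{\{1,\dots,\ell\}}$ and $\Lambda(q)=(q-1)D_q$. The formulas defining $\Lambda$ also make sense for $q$ slightly below $1$.

Call $q\ge1$ *regular* if the model is (M) or if $(q-1)\max f<q$. In particular, $q=1$ is regular. Near a regular point, $\Lambda$ is smooth and strictly convex, and $\Lambda(1)=0$. Hence $D_q$ is continuous and strictly increasing over the regular points, and there $\Lambda'(q)\ge D_q$, with equality at $q=1$. Monotone convergence in (2) gives the remaining properties of $D_p$ listed in Section 2.1.

**Lemma 1.** *(a) For $p>1$ and every finite $J$, we have $\mathbb E_0K_J^p\le e^{|J|\Lambda(p)}$.*

*(b) If $q$ is regular, then $\ell^{-1}\log\mathbb E_0K_\ell^q\to\Lambda(q)$. Under the law with density proportional to $K_\ell^q$, we have $\ell^{-1}\log K_\ell\to\Lambda'(q)$ in probability.*

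*Proof.* Both claims are immediate in (M). In (C), let $x_i$ and $u_i$ be the eigenvalues and orthonormal eigenvectors of the covariance matrix of $(Y_j)_{j\in J}$. Then
$$\log\mathbb E_0K_J^p=(p-1)\sum_i d_p(x_i).$$
Put $m_i(\omega)=\frac1{2\pi}\big|\sum_{j\in J}u_i(j)e^{\mathrm ij\omega}\big|^2$. Each $m_i$ is a probability density on $[-\pi,\pi]$. Moreover $x_i=\int fm_i$ and $\sum_im_i=|J|/(2\pi)$. Since $d_p$ is convex, Jensen's inequality gives (a).

By Szegő's theorem [13], for $J=\{1,\dots,\ell\}$ and any function $\phi$ continuous on $[\min f,\max f]$,
$$\frac1\ell\sum_i\phi(x_i)\to\frac1{2\pi}\int_{-\pi}^\pi\phi(f).$$
This gives the first limit in (b) for all exponents in a neighborhood of $q$. The second follows from Chernoff's bound and the differentiability of $\Lambda$ at $q$. ∎

### 4.2 Proof of Theorem 1

Put $\theta=p-1$. Since $L_S$ depends only on $X_S=(X_v)_{v\in S}$, conditional Jensen's inequality gives
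$$\mathbb E_0L_\nu^p=\sum_S\nu(S)\,\mathbb E_0\big[L_SL_\nu^\theta\big]\le\sum_S\nu(S)\,\mathbb E_0\Big[L_S\big(\mathbb E_0[L_\nu\mid X_S]\big)^\theta\Big].$$
For a set of nodes $A\subset T$, let $L_{T,A}$ be the likelihood ratio of $X_A$ under $\mathbb P_T$. Then $\mathbb E_0[L_T\mid X_S]=L_{T,S\cap T}$.

Fix $S$ and group the paths $T$ according to $\mathcal I$. This gives
$$\mathbb E_0[L_\nu\mid X_S]=\sum_I\mathbb P(\mathcal I=I\mid S)\,G_I ,$$
where $G_I$ is a convex combination of the functions $L_{T,A}$ with $A=\{S_i:i\in I\}$.

By Lemma 1(a) and the triangle inequality, both $G_I$ and $L_{S,A}$ have $L^p(\mathbb P_0)$ norm at most $e^{\theta D_p|I|/p}$. Since $G_I$ depends only on $X_A$, Hölder's inequality yields
$$\mathbb E_0\big[L_SG_I^\theta\big]=\mathbb E_0\big[L_{S,A}G_I^\theta\big]\le\|L_{S,A}\|_p\,\|G_I\|_p^\theta\le e^{\theta D_p|I|}. \tag{9}$$
Now use $(\sum_Ia_I)^\theta\le\sum_Ia_I^\theta$, followed by Jensen's inequality in the form $\mathbb E\big[\mathbb P(\mathcal I=I\mid S)^\theta\big]\le\mathbb P(\mathcal I=I)^\theta$. This proves (4).

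There is $c_p>0$ such that
$$y^p-1-p(y-1)\ge c_p\min\{|y-1|,(y-1)^2\}\qquad(y\ge0).$$
So $\mathbb E_0L_\nu^p\to1$ implies $\mathbb E_0|L_\nu-1|\to0$.

If instead $\mathbb E_0L_\nu^p\le C$, put $u=(2C)^{1/\theta}$. Then $\mathbb E_0[L_\nu;L_\nu>u]\le1/2$, and hence $\mathbb E_0\min(1,L_\nu)\ge1/(2u)$. In both cases we conclude with (1). ∎

### 4.3 Proof of Theorem 2

*Under the null.* Lemma 1(a) and (3) give $\mathbb E_0Z(W)^{p_*}\le b^{-|W|}$. By Markov's inequality and (5), the test (6) has level at most $1/\log n$.

*Under the alternative, case (a).* Let $W$ consist of the first $\ell=\min(k,\ell_n)$ nodes of $S$. By Lemma 1(b) with $q=1$, we have $\ell^{-1}\log Z(W)\to D_1-\log b$ in probability. This limit exceeds $\limsup\ell^{-1}\log t_n$, so the power tends to one.

*Under the alternative, case (b).* We claim that for every $\varepsilon>0$ and all large $n$, there is $\ell=O(\log n)$ such that
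$$\mathbb P\big(K_\ell(Y)\ge t_nb^\ell\big)\ \ge\ t_n^{-(p_*-1)-\varepsilon}. \tag{10}$$

Suppose first that $p_*$ is regular. Since $p_*<2$, every $q$ slightly above $p_*$ is regular and has $D_q>\log b$. Put $a=\Lambda'(q)-\log b>0$. For $0<\eta<a$, let
$$\ell=\Big\lceil\frac{\log t_n}{a-\eta}\Big\rceil,\qquad E=\big\{|\ell^{-1}\log K_\ell-\Lambda'(q)|\le\eta\big\}.$$
On $E$ we have $K_\ell\ge t_nb^\ell$. By Lemma 1(b), for large $n$,
$$\begin{aligned}
\mathbb E_0[K_\ell;E]&\ge e^{-(q-1)\ell(\Lambda'(q)+\eta)}\,\mathbb E_0[K_\ell^q;E]\\
&=e^{-(q-1)\ell(\Lambda'(q)+\eta-D_q)+o(\ell)}\ \ge\ e^{-(q-1)\ell(a+\eta)}.
\end{aligned}$$
Taking $q$ close to $p_*$, and then $\eta$ small, proves (10).

Suppose next that $p_*$ is not regular. Then $p_*>1$ and $\max f\ge p_*/(p_*-1)$. By Szegő's theorem we can fix $\ell$ so that the top eigenvalue $y$ of the covariance of $(Y_1,\dots,Y_\ell)$ exceeds $1$ and is as close to $\max f$ as we like. We have
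$$\log K_\ell(Y)=\tfrac12(y-1)U^2+U',$$
where $U$ is standard normal and $U'$ is independent of $U$, with a law not depending on $n$. The probability in (10) is therefore at least $t_n^{-1/(y-1)-o(1)}$. Since $1/(\max f-1)\le p_*-1$, the claim follows again.

Now take $\lfloor k/(2\ell_n)\rfloor$ stretches of $S$ of length $\ell$, separated along $S$ by at least $\ell_n$ steps. Covariances between different stretches are at most $Ce^{-c\log^2n}$, and all covariance matrices involved have eigenvalues bounded below. By Pinsker's inequality, the joint law of the stretches is within $o(1)$ in total variation of the product of their laws.

The right side of (10) is at least $n^{-\alpha_*-\varepsilon-o(1)}$. For small $\varepsilon$, its product with the number of stretches tends to infinity. So some stretch has score at least $t_n$ with probability tending to one.

*Paths longer than $\sqrt n$.* In (M), use $\sum_vX_v$. In (C) with $\gamma(0)\ne1$, use $\sum_v(X_v^2-1)$. Each statistic has variance $O(n)$ under all hypotheses, and its mean shifts by a nonzero multiple of $k$.

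Otherwise, fix $j\ge1$ with $\gamma(j)\ne0$. Let $U$ be the sum of $(X_u^2-1)(X_v^2-1)$ over all pairs of distinct nodes at distance at most $j$. By (5) there are $N=O(n\log^3n)$ such pairs. Each term has mean $2\operatorname{Cov}(X_u,X_v)^2$. Hence $\mathbb E_0U=0$ and $\mathbb E_SU\ge2(k-j)\gamma(j)^2$.

The covariance of $X$ has bounded operator norm under every hypothesis. The Gaussian Poincaré inequality therefore gives
$$\operatorname{Var}U\le C\sum_u\mathbb E[X_u^2H_u^2],$$
where $H_u$ is the sum of $X_v^2-1$ over the $N_u$ partners of $u$. This is a centered Gaussian quadratic form, so $(\mathbb EH_u^4)^{1/2}\le C\,\mathbb EH_u^2\le CN_u$. Thus $\operatorname{Var}U\le CN$. Chebyshev's inequality finishes all three cases.

*Computation.* Let $W=(w_1,\dots,w_\ell)$ be a shortest path with $Z(W)\ge t_n$. In the autoregressive model,
$$Z(W)=b\,Z(w_1,\dots,w_i)\,Z(w_i,\dots,w_\ell).$$
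In (M),
$$Z(W)=Z(w_1,\dots,w_i)\,Z(w_{i+1},\dots,w_\ell).$$
In both cases, minimality forces every initial segment of $W$ to have score at least $1/b$.

It is therefore enough to run a depth-first search from each node, to depth $\ell_n$, extending only paths of score at least $1/b$. Extending one path costs $O(\Delta)$ operations. Under $\mathbb P_0$, the expected number of such paths is at most $bn\log^3n$, by (5). Stop and reject if their number reaches $n\log^4n$. This adds at most $b/\log n$ to the level and does not reduce the power. In these two models the moment tests cost $O(\Delta n)$. ∎

*Proof of Remark 1.* By compactness, it suffices to show that the test built for $\psi_0$ has power tending to one uniformly over $\psi$ near $\psi_0$.

In case (a), the statistic $\ell^{-1}\log K_\ell$ has variance $O(1/\ell)$, and its mean changes by $O(|\psi-\psi_0|)$.

In case (b), intersect the event in (10) with $\{\sum_{i\le\ell}Y_i^2\le C\log n\}$. For large $C$ this removes probability at most $1/n$. On the remaining event, the densities for $\psi$ and $\psi_0$ differ by a factor $n^{O(|\psi-\psi_0|)}$. The strict inequalities in (a) and (b) absorb these changes. ∎

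### 4.4 Proof of Proposition 1

**The non-backtracking walk.** Let $Q_t(u,v)$ be the probability that the non-backtracking walk from $u$ is at $v$ after $t$ steps. We recall its spectral estimate [2].

If $A$ is the adjacency matrix, then $Q_0=\mathrm{Id}$, $Q_1=A/(b+1)$, and $AQ_t=bQ_{t+1}+Q_{t-1}$ for $t\ge1$. So $Q_t$ is a polynomial in $A$, symmetric and doubly stochastic. For $|a|$ bounded away from $b+1$ from below, the roots of $by^2-ay+1$ have modulus bounded away from $1$ from below. Hence, apart from those attached to $\pm(b+1)$, the eigenvalues of $Q_t$ have modulus at most $C_0\lambda^t$, for constants $C_0$ and $\lambda\in(0,1)$. Consequently, for all nodes $u,v$ and every set of nodes $B$,
$$Q_t(u,v)\le\frac2n+C_0\lambda^t,\qquad\sum_{u,v\in B}Q_t(u,v)\le|B|\Big(\frac{2|B|}n+C_0\lambda^t\Big). \tag{11}$$

Put $M=\lceil\log n/\log(1/\lambda)\rceil$, so that $\lambda^M\le1/n\le\lambda^{M-1}$. Conditioning the walk on its past forbids one first step, which at most doubles probabilities. Thus a non-backtracking walk $(\xi_i)_{i\ge1}$ satisfies
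$$\mathbb P(\xi_{i+t}=v\mid\xi_1,\dots,\xi_i)\le C_1\lambda^t\qquad(0\le t\le M). \tag{12}$$

A walk of length $k$ may intersect itself many times. The next lemma steers it away from its past at an arbitrarily small cost in entropy. The potential used in the proof is in the spirit of [10, 17].

**Lemma 2.** *Fix $\varepsilon>0$ and an integer $\rho\ge2$. There are a constant $C$ and a set $\mathcal V_0$ as in Proposition 1 such that, for large $n$, $k\le\sqrt n$ and $v\in\mathcal V_0$, some prior $\nu_v$ on paths of length $k$ from $v$ has the following properties.*

*(P1) If $T$ is in its support, every non-backtracking walk of at most $\rho$ steps with both ends on $T$ runs along $T$.*

*(P2) Given any initial segment, the law of the next $t$ steps is at most $Ce^{\varepsilon t}$ times their law under the non-backtracking walk.*

*Proof.* Put $\kappa=\lambda^{-1/4}$. Choose an integer $m$ with $\kappa^{-m}\le1/4$ and $2^{1/m}\le e^\varepsilon$, and put $\delta=\frac12(b+1)^{-m}$. An integer $g>\max(m,\rho)$ will be fixed below.

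*Step 1: a set to avoid.* Let $B_0$ be the set of nodes whose ball of radius $g$ does not induce a tree. Then $|B_0|=o(n)$. Starting from $B=B_0$, repeatedly add to $B$ any node $u\notin B$ with $Q_g(u,B)>4C_0\lambda^g$.

If $B_0$ is empty, nothing is added. Otherwise, suppose that $|B|$ reaches $2|B_0|$. The added nodes then give
$$\sum_{u,v\in B}Q_g(u,v)\ge2C_0\lambda^g|B|,$$
which contradicts (11) for large $n$. So the procedure stops with $|B|\le2|B_0|$ and
$$Q_g(u,B)\le4C_0\lambda^g\qquad\text{for all }u\notin B. \tag{13}$$
Let $\mathcal V_0$ be the set of nodes at distance at least $g$ from $B$. It has $n-o(n)$ elements. If the girth tends to infinity, it eventually contains every node.

*Step 2: violations.* For a non-backtracking walk $\xi$, define
$$\chi_j=\mathbf 1\{\xi_j\in B\},\qquad\chi_{i,j}=\mathbf 1\{j-i\ge g,\ \operatorname{dist}(\xi_i,\xi_j)\le\rho\}.$$
Say that there is a *violation* at time $j$ if $\chi_j=1$ or $\chi_{i,j}=1$ for some $i$.

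A walk without violations is self-avoiding and satisfies (P1). Indeed, if $\operatorname{dist}(\xi_i,\xi_j)\le\rho$, then $|i-j|<g$. The ball of radius $g$ around $\xi_i$ is a tree, so it contains exactly one non-backtracking walk from $\xi_i$ to $\xi_j$.

*Step 3: a potential.* Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$, and define
$$\Phi_t=\mathbb E\Big[\sum_{s=0}^{g-1}\kappa^s\chi_{t+s}+\sum_{s=0}^{M-1}\kappa^s\sum_{i\le t}\chi_{i,t+s}\ \Big|\ \mathcal F_t\Big].$$
An indicator present in both $\Phi_t$ and $\Phi_{t+1}$ has its weight divided by $\kappa$ in the latter. Collecting the new indicators gives
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\frac{\Phi_t}\kappa+\mathbb E\Big[\kappa^g\chi_{t+g}+\kappa^M\sum_{i\le t}\chi_{i,t+M}+\sum_{s=g}^{M-1}\kappa^s\chi_{t+1,t+1+s}\ \Big|\ \mathcal F_t\Big].$$
Suppose that $\xi_t\notin B$ and $t\le2\sqrt n$. Apply (13) to the first new term, and (12) to the other two. Since $\kappa\lambda=\lambda^{3/4}$, we obtain
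$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\frac{\Phi_t}{\kappa}+\eta,\qquad\eta=C_2\big(\lambda^{3g/4}+n^{-1/4}\big), \tag{14}$$
where $C_2$ depends on $\rho$ but not on $g$. In the same way, $\Phi_1\le\eta$ when $\xi_1\in\mathcal V_0$. Fix $g$ so that $m\eta\le\delta/4$ for all large $n$.

*Step 4: the prior.* Call $(\xi_1,\dots,\xi_t)$ *safe* if $\Phi_t\le\delta$. Each $m$-step continuation has probability at least $2\delta$. Because $m<g$, every possible violation at times $t,\dots,t+m$ is counted in $\Phi_t$ with weight at least one. Hence no continuation of a safe walk has a violation at these times.

For a safe walk with $t\le k$ we may therefore iterate (14), which gives
$$\mathbb E[\Phi_{t+m}\mid\mathcal F_t]\le\kappa^{-m}\delta+m\eta\le\delta/2 .$$
By Markov's inequality, at least half of its $m$-step continuations are safe.

Start at $v\in\mathcal V_0$, which is safe. Repeatedly append a uniformly chosen safe $m$-step continuation, and keep the first $k$ nodes. This defines $\nu_v$. There are no violations, so (P1) holds.

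For (P2), compare with the non-backtracking walk. The rest of the current block has conditional density at most $(b+1)^m$. Each later block, complete or partial, has conditional density at most $2$. Altogether the density is at most $(b+1)^m2^{1+t/m}\le Ce^{\varepsilon t}$. ∎

**Decomposing the intersection.** Write $z=b^{1-\tau}$, so that $\tau\in(0,1)$. Choose $\varepsilon>0$ so small that
$$e^{\varepsilon}\le\lambda^{-1/5},\qquad e^{3\varepsilon}\lambda^{\theta\tau/32}<1,\qquad e^{7\varepsilon M}=o(n^\zeta). \tag{15}$$
Then choose $\rho\geq2$ with $\max(\rho,b)^{2/\rho}\le e^\varepsilon$, and take the priors of Lemma 2. Their average $\bar\nu$ also satisfies (P1) and (P2).

By (P1), consecutive elements of $\mathcal I$ differ either by $1$ or by more than $\rho$. Cut $\mathcal I$ into *clusters* wherever consecutive elements differ by more than $M$. A cluster has the form $a+J$, where the *shape* $J$ has minimum $0$. Write $t=t(J)$ for the maximum of $J$.

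A possible shape meets any $\rho$ consecutive integers in an interval, possibly empty. So there are at most $\rho^{2(1+t/\rho)}\le Ce^{\varepsilon t}$ possible shapes with a given $t$. Each has at most $1+t/\rho$ maximal runs of consecutive integers.

*Starting a cluster.* Fix $T$. By (P2) and (12), for $a>M$,
$$\mathbb P(S_a\in T\mid S_1,\dots,S_{a-M})\le h:=Ce^{\varepsilon M}k/n. \tag{16}$$
By (15), $h\le n^{-1/4}$ for large $n$. Under $\bar\nu$ we also have $\mathbb P(S_a\in T)\le h$ for $a\le M$. This is because $S_1$ takes each value with probability at most $2/n$, and $Q_{a-1}$ is doubly stochastic.

*Completing a cluster.* Let $w(J)$ be the maximum, over $a$, $T$ and $(S_1,\dots,S_a)$, of the conditional probability that $a+J\subset\mathcal I$. We bound it in two ways.

During a run, (P1) forces the walk to move along $T$. After the first step of the run, every further step is determined. A run of $\ell$ nodes thus costs the non-backtracking walk a factor of at most $b^{2-\ell}$. Applying (P2) once to the whole cluster gives
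$$w(J)\le Ce^{\varepsilon t}\,b^{2(1+t/\rho)-|J|}\le Ce^{2\varepsilon t}\,b^{-|J|}. \tag{17}$$

Now suppose that $t\ge2M$. For each $1\le j\le\lfloor t/(2M)\rfloor$, the shape has an element in $\big((2j-1)M,\,2jM\big]$. These elements are more than $M$ apart, and larger than $M$. Applying (16) to each of them gives
$$w(J)\le h^{\lfloor t/(2M)\rfloor}\le n^{-t/(16M)}\le\lambda^{t/32}\qquad(t\ge2M). \tag{18}$$

Raise (17) to the power $1-\tau$ and (18) to the power $\tau$, and multiply. For $t\ge2M$ this gives
$$z^{|J|}w(J)\le Ce^{2\varepsilon t}\lambda^{\tau t/32}.$$
For $t<2M$ we use (17) alone. Summing over possible shapes and using (15),
$$H:=\sum_J\big(z^{|J|}w(J)\big)^\theta\le C\sum_{t<2M}e^{3\varepsilon t}+C\sum_{t\ge2M}\big(e^{3\varepsilon}\lambda^{\theta\tau/32}\big)^t\le Ce^{6\varepsilon M}. \tag{19}$$

**Unknown starting point.** Suppose that $I$ has $r$ clusters, with shapes $J_1,\dots,J_r$. Since the clusters are more than $M$ apart, successive conditioning gives
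$$\mathbb P(\mathcal I=I)\le\prod_{i=1}^rh\,w(J_i).$$
There are at most $\binom kr$ choices for their starting times. Hence
$$\Xi(\bar\nu)\le\sum_{r\ge1}\binom kr(h^\theta H)^r\le\exp(kh^\theta H)-1 .$$
By (15), (16) and (19), $kh^\theta H\le Ce^{7\varepsilon M}k^{1+\theta}n^{-\theta}\le x$ for large $n$. This proves the second bound in (7).

**Known starting point.** Under $\nu_v$ the first cluster starts at time $1$. In the product above, its factor $h\,w(J_1)$ is replaced by $w_0(J_1)$, where
$$w_0(J)=\mathbb P(1+J\subset\mathcal I)\le w(J)$$
and the probability is over both paths. We show that $w_0(J)\le C\lambda^{t/32}$ also when $t<2M$.

By (P2), (12) and (15), each of $S_{1+j}$ and $T_{1+j}$ takes any given value with probability at most $C\lambda^{\frac34\min(j,M)}$. The two paths are independent. So for $t<2M$,
$$w_0(J)\le\sum_{j<k}\mathbb P(S_{1+t}=T_{1+j})\le C\sum_{j<2M}\lambda^{\frac38\max(j,t)}+Ck\lambda^{3M/4}\le C\lambda^{t/8}.$$
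In the last step we used $k\lambda^{3M/4}\le n^{-1/4}\le\lambda^{(M-1)/4}$.

The interpolation with (17) now applies to every $t$, and gives $\sum_J(z^{|J|}w_0(J))^\theta\le C$. The later clusters contribute a factor of at most $e^x$, as before. This proves the first bound in (7). ∎

### 4.5 Proof of Theorem 4 for Erdős–Rényi graphs

We treat the graph as part of the data. Let $S$ and $T$ be independent uniform sequences of $k$ distinct nodes, and put
$$\mathcal L=\mathbb E_T\Big[(n/b)^{k-1}\,\mathbf 1\{T\text{ is a path of }\mathcal G\}\,L_T\Big].$$
This has mean one when $\mathcal G\sim G(n,b/n)$ and $X\sim\mathbb P_0$. Choose $p$, $\theta$ and $z$ as in Section 3.2.

Repeat the proof of Theorem 1, conditioning both on $X_S$ and on the presence of the edges of $S$. The conditional mean of $\mathcal L$ is $\mathbb E_T\big[(n/b)^{|F|}L_{T,A}\big]$, where $A$ and $F$ are the sets of nodes and edges common to $S$ and $T$. Grouping by $(A,F)$ and applying (9) gives, for any fixed $S$,
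$$\mathbb E\mathcal L^p\le1+\sum_{(A,F),\,A\ne\emptyset}\Big(e^{D_p|A|}(n/b)^{|F|}\,\mathbb P_T(A,F)\Big)^\theta . \tag{20}$$
Here $\mathbb P_T(A,F)$ is the probability that $T$ produces the pair $(A,F)$.

The pair $(A,F)$ consists of $r\ge1$ disjoint segments of $S$, and $|F|=|A|-r$. Each segment has at most $2k$ choices of position and direction in $T$. Hence $\mathbb P_T(A,F)\le(2k)^r(n-k)^{-|A|}$, and
$$z^{|A|}(n/b)^{|F|}\,\mathbb P_T(A,F)\le\Big(\frac{2kb}n\Big)^ry^{|A|},\qquad y=\frac{zn}{b(n-k)}\to\frac zb<1 .$$
Sum over the lengths of the segments and over their at most $\binom kr$ sets of starting points. With $z$ in place of $e^{D_p}$, the sum in (20) is at most $\exp(Ck^{1+\theta}n^{-\theta})-1$. This is at least as strong as (7), so the argument of Section 3.2 gives $\mathbb E\mathcal L^p\to1$. Therefore $\mathbb E|\mathcal L-1|\to0$.

It follows that $m_{\mathcal G}=\mathbb E[\mathcal L\mid\mathcal G]$ tends to $1$ in probability. When $m_{\mathcal G}>0$ we have $\mathcal L=m_{\mathcal G}L_\nu$, where $\nu$ is the uniform prior on the paths of $\mathcal G$ of length $k$. Thus
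$$\mathbb E_0|L_\nu-1|\le\mathbb E_0|\mathcal L-1|+|m_{\mathcal G}-1|\to0$$
in probability, and (1) concludes the proof. ∎

### 4.6 Proof of Proposition 2

*Below the threshold.* Choose $p=1+\theta\in(1,2]$ and $z$ with $e^{D_p}<z<b$. Let $\nu=\bar\nu$ be given by Proposition 1 with $\zeta<\theta/2$, so that $x=o(k)$. Draw $S\sim\nu$ and $X\sim\mathbb P_S$. For $\delta>0$, put
$$L'=\sum_{T:\,|T\cap S|\ge\delta k}\nu(T)L_T .$$
The proof of Theorem 1, restricted to these paths, gives
$$\mathbb E\big[(L')^\theta\big]\le(e^{D_p}/z)^{\theta\delta k}\,\Xi(\nu)\to0.$$
Also $\mathbb P(L_\nu\le u)\le u$ for every $u>0$. So $L'/L_\nu\to0$ in probability.

This ratio is the posterior probability of an overlap of at least $\delta k$ with $S$. Since $\delta$ is arbitrary, a posterior draw $S'$ satisfies $\mathbb E|S\cap S'|=o(k)$. Put $\pi_v=\mathbb P(v\in S\mid X)$. By the Cauchy–Schwarz inequality,
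$$\mathbb E|\hat S\cap S|=\mathbb E\sum_{v\in\hat S}\pi_v\le\Big(k\,\mathbb E\sum_v\pi_v^2\Big)^{1/2}=\big(k\,\mathbb E|S\cap S'|\big)^{1/2}=o(k).$$

*Above the threshold.* Put $\eta=(D_1-\log b)/3$. By Lemma 1(b) and the ergodic theorem, with $\mathbb P_S$-probability tending to one,
$$L_S\ge e^{(D_1-\eta)k}\qquad\text{and}\qquad\sum_{v\in S}X_v^4\le Ck .$$
On this event, let $T$ be any path such that $A=S\cap T$ has at most $\delta k$ nodes. For small $\delta$,
$$\mathbb E_S[L_T\mid X_S]=L_{T,A}\le C^{|A|}e^{\|X_A\|^2/2}\le e^{C\sqrt\delta\,k}\le e^{\eta k}.$$
There are at most $nb^k$ paths. By Markov's inequality, the conditional probability that some such $T$ has $L_T\ge L_S$ is at most $ne^{-\eta k}$, which tends to $0$. ∎
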